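# A short proof of oracle efficiency for two-step spline estimators of variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Yang (2009) showed that the spline estimator of a variance function computed from squared spline residuals is uniformly close to the infeasible estimator computed from the squared errors. We give an elementary proof, based on a second-moment inequality for two orthogonal projections and a count of design points. Under their conditions on the mean, the design and the knots, and with only a bounded conditional fourth moment for the errors, the two estimators differ by $O_p(n^{-1/2})$ in supremum norm. This improves the original rate for all spline orders. We also show that the associated confidence bands can have limiting coverage zero under the original assumptions. For nondegenerate squared errors, the bands are proved valid under slight undersmoothing, or when the variance function is a polynomial reproduced by the splines.

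**Keywords:** confidence band; heteroscedasticity; infeasible estimator; leverage; regression spline; variance function

**AMS Subject Classification:** 62G08; 62G15; 62G20

## 1. Introduction

A conditional variance is often estimated by smoothing twice, first to remove the mean and then to average the squared residuals. For kernel smoothers, the cost of the first step was studied by Hall and Carroll [1], Ruppert et al. [2] and Fan and Yao [3]. Song and Yang [4] used polynomial splines in both steps and proved that this cost is uniformly negligible, a property now called oracle efficiency. Later papers [5–7] pair a spline first step with a kernel second step. In that setting, Cai et al. [6] obtain equivalence up to order $n^{-1/2}$ for deterministic designs.

We work in the model of [4]. The triples $(X_i,Y_i,\varepsilon_i)$, $1\le i\le n$, are i.i.d. copies of $(X,Y,\varepsilon)$, where $X\in[a,b]$ and

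$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2(X).\tag{1}$$

The main theorem of [4], its Theorem 2.1, is proved there through three propositions and five lemmas. Three of the lemmas are imported. They supply supremum-norm bounds for the bias and noise of the first step, a uniform approximation of empirical inner products, and bounds on the inverse B-spline Gram matrix.

The proof below needs none of these and uses no spline basis. It rests on two observations. First, a large piecewise polynomial is large at many design points. This reduces the supremum norm to a Euclidean norm and bounds every leverage (diagonal entry of a hat matrix). Second, the mean square of that Euclidean norm is controlled by the leverages and the approximation error, for any two orthogonal projections. The only external spline result is the classical bound on the distance from a smooth function to a spline space.

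The ingredients have precedents. Conditional moments of smoothed squared residuals are expressed through smoother matrices in [2], and related projection calculations appear in Cattaneo et al. [8]. The variance bound for quadratic forms is a special case of Whittle's inequality [9]. Comparing supremum and $L^2$ norms on a spline space is standard; see Huang [10]. Our contribution is to combine these into Proposition A.1 and to show that this inequality suffices.

Theorem 2.2 of [4] deduces confidence bands from oracle efficiency and results of Wang and Yang [11]. We do not prove that corollary as printed, because it is false: with the prescribed number of knots, the bias is not negligible. We give a counterexample and prove a corrected statement. The remedy, undersmoothing, is familiar [12,13]. None of this material is needed for the main theorem.

Section 2 states the results, Section 3 gives the error decomposition, and Section 4 presents the counterexample. The proofs are in the Appendix. Section 3 and Appendix A.1 together form the complete proof of the main theorem.

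## 2. Main results

Fix integers $p_1,p_2\ge1$. For $\nu=1,2$, divide $[a,b]$ into $N_\nu+1$ cells of length $h_\nu=(b-a)/(N_\nu+1)$. The cells are closed on the left, and the last is also closed on the right. Let $G_\nu$ be the space of functions that are polynomials of degree less than $p_\nu$ on each cell and, if $p_\nu\ge2$, belong to $C^{(p_\nu-2)}[a,b]$. Define

$$\hat m=\operatorname*{argmin}_{g\in G_1}\sum_{i}\{Y_i-g(X_i)\}^2,\qquad \hat\varepsilon_i=Y_i-\hat m(X_i),$$

$$\hat\sigma^2=\operatorname*{argmin}_{g\in G_2}\sum_{i}\{\hat\varepsilon_i^2-g(X_i)\}^2,\qquad \tilde\sigma^2=\operatorname*{argmin}_{g\in G_2}\sum_{i}\{\varepsilon_i^2-g(X_i)\}^2.\tag{2}$$

The last two are $\hat\sigma^2_{p_1,p_2}$ and $\tilde\sigma^2_{p_2}$ in [4]. By Lemma A.1, the minimisers are unique with probability tending to one.

We write $\|\cdot\|_\infty$ for the supremum norm on $[a,b]$, and $\asymp$ for equality of order. The assumptions of [4] are as follows.

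- **(A1)** $m\in C^{(p_1)}[a,b]$.
- **(A2)** $X$ has a continuous, positive density $f$ on $[a,b]$.
- **(A3)** $h_\nu\asymp n^{-1/(2p_\nu+1)}$ for $\nu=1,2$.
- **(A4)** $\sup_xE(|\varepsilon|^{4+2\eta}|X=x)<\infty$ for some $\eta>1/p_2$. Also, $\sigma^2\in C^{(p_2)}[a,b]$ is positive, and $E(\varepsilon^4|X=x)$ is positive and of bounded variation.

Our main theorem needs only the following consequence of (A4).

- **(A4′)** $\sup_xE(\varepsilon^4|X=x)\le M^2$ for some $M<\infty$.

**THEOREM 2.1** *Under Assumptions* (A1)–(A3) *and* (A4′), *as $n\to\infty$,*

$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p(n^{-1/2}).\tag{3}$$

*If* (A3) *is weakened to $h_\nu\to0$ and $nh_\nu^2\to\infty$ for $\nu=1,2$, then, with $\kappa=\max(4,4p_1-1)$,*

$$nh_2\|\hat\sigma^2-\tilde\sigma^2\|_\infty^2=O_p\Big(\frac1{nh_1^2}+\frac1{nh_2^2}+nh_1^{\kappa}\Big).\tag{4}$$

Since $p/(2p+1)<1/2$, Equation (3) implies the rate $o_p(n^{-p_1/(2p_1+1)})$ asserted in [4, Theorem 2.1]. It also implies the rate $o_p(n^{-p_2/(2p_2+1)})$.

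For the bands, let $p_1=p_2=p\in\{1,2\}$, $N=N_2$, $h=h_2$ and $t_j=a+jh$. Let $\mathbf B(x)$ be $h^{-1/2}$ times the vector of cell indicators if $p=1$, or of hat functions $(1-|x-t_j|/h)_+$, $0\le j\le N+1$, if $p=2$. Put $v_Z^2(x)=\operatorname{var}(\varepsilon^2|X=x)$ and

$$\Gamma=E\{\mathbf B(X)\mathbf B(X)^{\mathrm T}\},\qquad \Sigma=E\{v_Z^2(X)\mathbf B(X)\mathbf B(X)^{\mathrm T}\},$$

$$v_n^2(x)=n^{-1}\mathbf B(x)^{\mathrm T}\Gamma^{-1}\Sigma\Gamma^{-1}\mathbf B(x).\tag{5}$$

This is Equation (7) of [4], after correcting one misprint. For $p=1$, the denominator there should contain $\|b_{j(x),1}\|_2^4$ rather than $\|b_{j(x),1}\|_2^2$, as the plug-in formula in [4] confirms.

For $0<\alpha<1$ and $a_n=\{2\log(N+1)\}^{1/2}$, the critical values of [4] are

$$u_{n,1}=a_n-\frac1{a_n}\Big[\log\Big\{-\frac{\log(1-\alpha)}2\Big\}+\frac{\log\log(N+1)+\log4\pi}2\Big],\qquad u_{n,2}=(a_n^2-2\log\alpha)^{1/2}.$$

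The coverage probability of the band is

$$\pi_n=P\{|\hat\sigma^2(x)-\sigma^2(x)|\le u_{n,p}\,v_n(x)\ \text{ for all }x\in[a,b]\}.$$

**THEOREM 2.2** *Let $p_1=p_2=p\in\{1,2\}$. Assume* (A1), (A2), (A4), *$\inf_xv_Z(x)>0$, and*

$$h_1\asymp n^{-1/(2p+1)},\qquad n^{1/(2p+1)}=O(N),\qquad N=o(n^{1/(2p+1)}\log n).\tag{6}$$

*Suppose also that either* (i) *$nh^{2p+1}\log n\to0$, or* (ii) *$\sigma^2$ is a polynomial of degree less than $p$. Then $\pi_n\to1-\alpha$ if $p=1$, and $\liminf\pi_n\ge1-\alpha$ if $p=2$.*

For instance, $N\asymp n^{1/(2p+1)}\sqrt{\log n}$ satisfies (6) and (i). Case (ii) allows the knots of (A3) and includes the null hypothesis of homoscedasticity.

## 3. Error decomposition

For a function $g$, write $\mathbf g=(g(X_1),\ldots,g(X_n))^{\mathrm T}$. Let $\mathbf H$ and $\mathbf Q$ be the orthogonal projections of $\mathbb R^n$ onto $\{\mathbf g:g\in G_1\}$ and $\{\mathbf g:g\in G_2\}$, respectively. They depend only on the design. Being symmetric and idempotent, they satisfy

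$$\sum_kH_{ik}^2=H_{ii},\qquad \sum_kQ_{ik}^2=Q_{ii}.\tag{7}$$

Set $\mathbf r=(\mathbf I-\mathbf H)\mathbf m$ and $U_i=\hat\varepsilon_i^2-\varepsilon_i^2$. Least squares is linear in the response, so $\hat\sigma^2-\tilde\sigma^2$ is an element of $G_2$ whose vector of values is $\mathbf{QU}$.

The residual vector is $\mathbf r+(\mathbf I-\mathbf H)\boldsymbol\varepsilon$. Hence, for any $\mathbf w\in\mathbb R^n$ and $\mathbf W=\operatorname{diag}(\mathbf w)$,

$$\mathbf w^{\mathrm T}\mathbf U=\mathbf r^{\mathrm T}\mathbf W\mathbf r+2\mathbf r^{\mathrm T}\mathbf W(\mathbf I-\mathbf H)\boldsymbol\varepsilon+\boldsymbol\varepsilon^{\mathrm T}\mathbf A\boldsymbol\varepsilon,\qquad \mathbf A=\mathbf{HWH}-\mathbf{HW}-\mathbf{WH}.\tag{8}$$

Given the design, the three terms are a constant, a linear form and a quadratic form in independent errors. We need only their means and variances.

## 4. Example

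The alternative (i) or (ii) cannot be dropped from Theorem 2.2.

**PROPOSITION 4.1** *Let $p_1=p_2=p\in\{1,2\}$, let $X$ be uniform on $[0,1]$, and let $m=0$ and $\varepsilon|X\sim N(0,1+X^p)$. Choose the knots as in* (A3). *Then* (A1)–(A4) *hold and $\inf_x v_Z(x)>0$, but $\pi_n\to0$ for every $\alpha\in(0,1)$.*

Under (A3), the bias has the same order as the standard deviation. It is smaller than the width of the band, but larger than the gap between the critical value and the maximum of the noise.

The proof applies equally to $\tilde\sigma^2$, so the failure is unrelated to estimating $m$. Keeping the misprint noted after (5) makes the band narrower for large $n$, and the conclusion is the same.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive constants that depend on neither $n$ nor the sample. The symbols $P_*$, $E_*$ and $\operatorname{var}_*$ indicate conditioning on $X_1,\ldots,X_n$.

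We use the classical approximation bound [14, Chapter XII]: for $\phi\in C^{(p_\nu)}[a,b]$, there is $g\in G_\nu$ with

$$\|\phi-g\|_\infty\le C\|\phi^{(p_\nu)}\|_\infty h_\nu^{p_\nu}.\tag{9}$$

For $p_\nu\le2$, interpolation at the knots gives such a $g$.

### A.1. Oracle efficiency

**LEMMA A.1** *Assume* (A2), *$h_\nu\to0$ and $nh_\nu^2\to\infty$ for $\nu=1,2$. There are events $\Omega_n$, determined by the design and with $P(\Omega_n)\to1$, on which*

$$\|g\|_\infty^2\le\frac{C}{nh_\nu}\|\mathbf g\|^2\quad(g\in G_\nu),\qquad \max_iH_{ii}\le\frac C{nh_1},\qquad \max_iQ_{ii}\le\frac C{nh_2}.\tag{10}$$

*Proof* Polynomials of degree less than $p_\nu$ form a finite-dimensional space. So there is an integer $L$ such that $\sup_{[0,1]}|q'|\le(L/2)\sup_{[0,1]}|q|$ for all of them.

Cut every cell into $L$ equal pieces. The number of design points in a piece is binomial, with mean at least $nh_\nu\min f/L$. By Chebyshev's inequality, it is below half its mean with probability $O\{(nh_\nu)^{-1}\}$. There are $O(h_\nu^{-1})$ pieces and $nh_\nu^2\to\infty$. Hence, with probability tending to one, every piece contains at least $cnh_\nu$ points, for $\nu=1,2$. Call this event $\Omega_n$.

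Given $g\in G_\nu$, choose a cell on which the supremum of $|g|$ is $\|g\|_\infty$. On that cell $|g'|\le L\|g\|_\infty/(2h_\nu)$, so $|g|\ge\|g\|_\infty/2$ throughout one of its pieces. Thus $\|\mathbf g\|^2\ge cnh_\nu\|g\|_\infty^2/4$, which is the first inequality.

The $i$th column of $\mathbf H$ is $\mathbf g$ for some $g\in G_1$, and $g(X_i)=H_{ii}=\|\mathbf g\|^2$ by (7). The first inequality now gives $H_{ii}^2\le CH_{ii}/(nh_1)$. The same argument applies to $\mathbf Q$. ∎

**LEMMA A.2** *Under* (A1) *and the assumptions of Lemma A.1, $\sum_ir_i^4\le Cnh_1^\kappa$ on $\Omega_n$.*

*Proof* If $p_1=1$, then $\mathbf H$ averages over cells, so $|r_i|\le\|m'\|_\infty h_1$ and the claim follows.

If $p_1\ge2$, take $g$ from (9) with $\phi=m$, and put $\mathbf e=\mathbf m-\mathbf g$. Then $\mathbf r=(\mathbf I-\mathbf H)\mathbf e$, so $\|\mathbf r\|^2\le\|\mathbf e\|^2\le Cnh_1^{2p_1}$. By the Cauchy–Schwarz inequality, (7) and (10),

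$$|r_i|\le|e_i|+H_{ii}^{1/2}\|\mathbf e\|\le Ch_1^{p_1-1/2}.$$

Therefore $\sum_ir_i^4\le\|\mathbf r\|^2\max_ir_i^2\le Cnh_1^{4p_1-1}$. ∎

The next inequality holds for every $n$ and uses nothing about splines.

**PROPOSITION A.1** *Under* (A4′), *with $C$ depending only on $M$,*

$$E_*\|\mathbf{QU}\|^2\le C\sum_{i=1}^n\big(H_{ii}^2+Q_{ii}^2+r_i^4\big).$$

*Proof* Put $\rho_i=H_{ii}+r_i^2$ and $\sigma_i^2=\sigma^2(X_i)\le M$. Taking $\mathbf w$ in (8) to be the $i$th coordinate vector and using (7),

$$|E_*U_i|=\Big|r_i^2+\sum_kH_{ik}^2\sigma_k^2-2H_{ii}\sigma_i^2\Big|\le C\rho_i.\tag{11}$$

Now let $\mathbf w$ be any vector determined by the design. The linear form in (8) has conditional variance at most $4M\|\mathbf{Wr}\|^2=4M\sum_iw_i^2r_i^2$. The centred quadratic form is

$$\sum_iA_{ii}(\varepsilon_i^2-\sigma_i^2)+2\sum_{i<k}A_{ik}\varepsilon_i\varepsilon_k.$$

Its summands are conditionally uncorrelated, so its conditional variance is at most $2M^2\|\mathbf A\|_F^2$. Multiplication by an orthogonal projection does not increase the Frobenius norm, so (7) gives

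$$\|\mathbf A\|_F^2\le9\|\mathbf{WH}\|_F^2=9\sum_iw_i^2H_{ii}.$$

Consequently,

$$\operatorname{var}_*(\mathbf w^{\mathrm T}\mathbf U)\le C\sum_iw_i^2\rho_i.\tag{12}$$

Apply (12) to each row of $\mathbf Q$ and sum, using (7). Together with (11), this yields

$$E_*\|\mathbf{QU}\|^2=\|\mathbf QE_*\mathbf U\|^2+\sum_k\operatorname{var}_*\{(\mathbf{QU})_k\}\le C\sum_i(\rho_i^2+Q_{ii}\rho_i).$$

Finally, $2Q_{ii}\rho_i\le Q_{ii}^2+\rho_i^2$ and $\rho_i^2\le2H_{ii}^2+2r_i^4$. ∎

*Proof of Theorem 2.1* On $\Omega_n$, the three results above give

$$nh_2\,E_*\|\hat\sigma^2-\tilde\sigma^2\|_\infty^2\le CE_*\|\mathbf{QU}\|^2\le C\Big(\frac1{nh_1^2}+\frac1{nh_2^2}+nh_1^\kappa\Big).$$

Markov's inequality proves (4). Under (A3), we have $h_\nu\ge cn^{-1/3}$ and $\kappa/(2p_1+1)\ge4/3$. So each of the three terms on the right is $O(n^{-1/3})$, while $nh_2\ge cn^{2/3}$. This proves (3). ∎

### A.2. Confidence bands

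In this subsection, $p_1=p_2=p\in\{1,2\}$, and (A1), (A2), (A4), (6) and $\inf v_Z>0$ are in force. The geometric decay below is a simple case of Demko's theorem [15], and the bias bound is a case of the stability in [10]. The cell-by-cell treatment of the linear band follows the approach of [11,16].

We use the inequality of Bikelis [17]. If $y_i$ are independent centred random variables whose variances sum to one, then for all real $u$,

$$\Big|P\Big(\sum_iy_i\le u\Big)-\Phi(u)\Big|\le C(1+|u|)^{-3}\sum_iE|y_i|^3.\tag{13}$$

Here $\Phi$ is the standard normal distribution function, and we write $\bar\Phi=1-\Phi$.

*Preliminary estimates.* The eigenvalues of $\Gamma$ and $\Sigma$ lie between two positive constants. This is immediate for $p=1$. For $p=2$, it follows by applying

$$\int_0^1\{s(1-z)+tz\}^2\,dz=(s^2+st+t^2)/3\asymp s^2+t^2$$

on each cell. Since $\|\mathbf B(x)\|^2\asymp h^{-1}$, we have $v_n^2(x)\asymp(nh)^{-1}$ uniformly in $x$.

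Let $\Gamma_n$ and $\Sigma_n$ be the sample means corresponding to $\Gamma$ and $\Sigma$. Their mean squared Frobenius errors are $O\{(nh^2)^{-1}\}=O(n^{-1/3}\log^2n)$. By Chebyshev's inequality, with probability tending to one, both errors are at most $n^{-1/7}$ and every cell contains at most $Cnh$ points. We condition on such a design in $\Omega_n$. All estimates below are uniform over these designs.

Write $\tilde\sigma^2(x)=\sum_iw_i(x)\varepsilon_i^2$, where $w_i(x)=n^{-1}\mathbf B(x)^{\mathrm T}\Gamma_n^{-1}\mathbf B(X_i)$. The matrix $\Gamma_n$ is tridiagonal, with spectrum in a fixed interval $[\lambda,\Lambda]$, $0<\lambda<\Lambda$. In the series $\Gamma_n^{-1}=\Lambda^{-1}\sum_{k\ge0}(\mathbf I-\Gamma_n/\Lambda)^k$, only terms with $k\ge|j-l|$ contribute to entry $(j,l)$. Hence, with $\theta=1-\lambda/\Lambda$,

$$|w_i(x)|\le C(nh)^{-1}\theta^{|x-X_i|/h},\qquad \sum_i|w_i(x)|^s\le C(nh)^{1-s}\quad(s\ge1).\tag{14}$$

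Define $\xi_i=\varepsilon_i^2-\sigma^2(X_i)$ and

$$\beta(x)=\sum_iw_i(x)\sigma^2(X_i)-\sigma^2(x),\qquad \zeta(x)=\frac{\sum_iw_i(x)\xi_i}{V(x)},$$

where

$$V^2(x)=n^{-1}\mathbf B(x)^{\mathrm T}\Gamma_n^{-1}\Sigma_n\Gamma_n^{-1}\mathbf B(x)=v_n^2(x)\{1+O(n^{-1/7})\}.$$

Then $\operatorname{var}_*\zeta(x)=1$. By (14), the absolute moments of order $s\in[2,2+\eta]$ of the summands of $\zeta(x)$ add up to $O\{(nh)^{1-s/2}\}$.

The weights reproduce $G_2$, so (9) and (14) give $\|\beta\|_\infty\le Ch^p$, and $\beta=0$ in case (ii). By (4) and (6), uniformly in $x$,

$$\frac{\hat\sigma^2(x)-\sigma^2(x)}{v_n(x)}=\{1+O(n^{-1/7})\}\zeta(x)+\frac{\beta(x)}{v_n(x)}+O_p(n^{-1/7}).\tag{15}$$

*Proof of Theorem 2.2* Under (i) or (ii), $\|\beta/v_n\|_\infty=o(1/a_n)$. By (15), it suffices to prove the asserted limits for $P_*(\|\zeta\|_\infty\le u)$, where $u=u_{n,p}+o(1/a_n)$ is an arbitrary deterministic sequence.

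Let $p=1$, so that $\eta>1$. Then $\zeta$ is constant on cells, and its $N+1$ values $\zeta(t_j)$ are conditionally independent. By (13) and (6),

$$P_*\{|\zeta(t_j)|>u\}=2\bar\Phi(u)+O\{(nh\log^3n)^{-1/2}\}=2\bar\Phi(u)+o(N^{-1}).$$

The relation $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ gives $2(N+1)\bar\Phi(u)\to-\log(1-\alpha)$. Multiplying the complementary probabilities over the cells yields the limit $1-\alpha$.

Let $p=2$. Decreasing $\eta$ if necessary, assume $1/2<\eta\le1$. The conditional covariance matrix $\mathbf D_j$ of $\sum_i(w_i(t_j),w_i(t_{j+1}))^{\mathrm T}\xi_i$ is a principal submatrix of $(nh)^{-1}\Gamma_n^{-1}\Sigma_n\Gamma_n^{-1}$. Its eigenvalues are therefore of order $(nh)^{-1}$. Put

$$\mathbf y_i=\mathbf D_j^{-1/2}(w_i(t_j),w_i(t_{j+1}))^{\mathrm T}\xi_i,\qquad \mathbf S_j=\sum_i\mathbf y_i.$$

By (14), $\sum_iE_*\|\mathbf y_i\|^{2+\eta}\le C(nh)^{-\eta/2}$. Each $w_i$ is linear on $[t_j,t_{j+1}]$, so on that cell $\zeta(x)$ is the inner product of $\mathbf S_j$ with a unit vector. In particular, $|\zeta(x)|\le\|\mathbf S_j\|$ there.

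We apply Lindeberg's replacement argument. Choose a smooth radial function $\psi:\mathbb R^2\to[0,1]$ that vanishes inside radius $u-1/\log n$, equals one outside radius $u$, and has second and third derivatives $O(\log^3n)$. Replace the $\mathbf y_i$ one at a time by independent centred normal vectors with the same covariances.

The Taylor terms of order at most two have equal expectations. The remainder for an increment $\mathbf y$ is at most

$$C\log^3n\cdot\min(\|\mathbf y\|^2,\|\mathbf y\|^3)\le C\log^3n\cdot\|\mathbf y\|^{2+\eta}.$$

The moment of order $2+\eta$ of the $i$th normal vector is at most $C(E_*\|\mathbf y_i\|^2)^{1+\eta/2}\le CE_*\|\mathbf y_i\|^{2+\eta}$. Since $P(\chi_2^2>z)=e^{-z/2}$, it follows that

$$P_*(\|\mathbf S_j\|>u)\le e^{-(u-1/\log n)^2/2}+C(nh)^{-\eta/2}\log^3n=\frac{\alpha+o(1)}{N+1}.$$

The last step uses $N(nh)^{-\eta/2}=O(n^{(1-2\eta)/5}\log^2n)$ and $\eta>1/2$. Summing over the $N+1$ cells completes the proof. ∎

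*Proof of Proposition 4.1* The assumptions are immediate, with $v_Z^2(x)=2(1+x^p)^2$ and any $\eta$. Under (A3), $v_n\asymp(nh)^{-1/2}\asymp h^p$.

On each cell, $\beta$ is a polynomial of degree less than $p$ minus $x^p$. Its $p$th difference with step $h/2$ therefore has absolute value $p!\,(h/2)^p$. So there is $x_j\in\{t_j,t_j+h/2,t_{j+1}\}$ with $|\beta(x_j)|\ge h^p/8$. Thus $|\beta(x_j)|/v_n(x_j)\ge2c_0$ for a constant $c_0>0$. Both $x_j$ and the sign $s_j$ of $\beta(x_j)$ are determined by the design.

Let $\ell=\lceil\log^2n\rceil$, and keep only the indices $j\in\{0,\ldots,N\}$ divisible by $3\ell$. Let $\zeta_j'$ be the part of the sum $s_j\zeta(x_j)$ that comes from observations with $|X_i-x_j|\le\ell h$. These sets of observations are disjoint, so the $\zeta_j'$ are conditionally independent.

By (14), each omitted part has conditional variance $O(\theta^{2\ell})$, which is smaller than every negative power of $n$. Hence

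$$\max_j|s_j\zeta(x_j)-\zeta_j'|=o_p(1),\qquad \operatorname{var}_*\zeta_j'=1-O(\theta^{2\ell}).$$

Since $(nh)^{-1/2}=O(N^{-1})$, inequality (13) gives, for large $n$,

$$P_*(\zeta_j'>a_n-c_0)\ge\{1+o(1)\}\bar\Phi(a_n-c_0)-CN^{-1}\ge N^{-1}e^{c_0a_n/2}.$$

At least $N/(3\ell)$ indices were kept, and $e^{c_0a_n/2}/\ell\to\infty$. Thus some $\zeta_j'$ exceeds $a_n-c_0$ with probability tending to one. Equation (15) then gives

$$\|(\hat\sigma^2-\sigma^2)/v_n\|_\infty\ge a_n+c_0-o_p(1).$$

Both critical values equal $a_n+o(1)$, so $\pi_n\to0$. ∎
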